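\documentclass[12pt]{amsart}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{Lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Ge}{\mathcal{L}}
\newcommand{\X}{\mathbf{1}}
\newcommand{\ph}{\overline{\phi}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Ent}{\operatorname{Ent}}

\begin{document}

\title[Uniform Poincar\'e inequalities for a PJMP]{Uniform Poincar\'e inequalities and concentration for a degenerate pure jump Markov process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider a finite Galves--L\"ocherbach network with reset to zero, nonnegative weights, no drift, and an intensity $\phi$ bounded away from zero. If $\phi$ is nondecreasing, $\phi(u+1)/\phi(u)$ is bounded and $\phi(u)\geq c\sqrt u$, we prove that the law at time $t\geq1$ satisfies the classical Poincar\'e inequality, with a constant independent of $t$ and of the initial law. The earlier inequality for unbounded potentials was averaged over the starting point, and had an additional weighted term and constants growing with $t$. The exponent $1/2$ is optimal: for $\phi(u)=(1+u)^\alpha$, $0<\alpha<1/2$, there are networks for which, at every positive time, no constant serves all starting points. For nondecreasing $\phi$ growing between two positive powers, and weights not all zero, we also show that the invariant measure has tails $e^{-\Theta(r\log r)}$, and that it satisfies a log-Sobolev inequality exactly when $\phi$ grows at least like $u\log u$.
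\end{abstract}

\maketitle

\section{Introduction}

This paper concerns the transition laws of a network of spiking neurons, modelled after Galves and L\"ocherbach \cite{G-L} by a pure jump Markov process (PJMP). The process is in general not reversible, a spike erases the potential of the neuron that emits it, and neither the potentials nor the jump rates need be bounded. For its semigroup $P_t$, Hodara and Papageorgiou \cite{H-P2} gave a Poincar\'e type inequality in which the starting point is integrated against the invariant measure $\mu$.

We prove the classical inequality
\[\Var_{P_t}(f)(x)\leq C\,P_t\Gamma(f,f)(x),\]
with one constant for all starting points $x$ and all $t\geq1$. The intensity $\phi$ is required to be positive and nondecreasing, with $\phi(u+1)/\phi(u)$ bounded and $\phi(u)\geq c\sqrt u$. We also show that the square root cannot be replaced by a smaller power. If $\phi$ is only locally bounded and bounded away from zero, we obtain
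\[\Var_{P_t}(f)(x)\leq C\int_0^te^{-\gamma(t-s)}P_s\Gamma(f,f)(x)\,ds,\]
which already implies the inequality of \cite{H-P2}. If in addition $\phi$ grows at least like a positive power, then for large $r$
\[\mu\Big(\sum_i x^i\geq r\Big)\leq e^{-\kappa r\log r}.\]

We begin with the biological picture behind the process.

\subsection{The neuroscience framework}

Each of $N$ neurons carries a membrane potential, and emits spikes at a rate determined by that potential. A spike of neuron $i$ returns its potential to the resting value $0$ and adds the synaptic weight $W_{i\to j}\geq0$ to the potential of every other neuron $j$. Some versions of the model, such as \cite{H-K-L}, include a drift between spikes. Here, as in \cite{H-P1,H-P2,Pa}, the potentials change only at spike times.

The potential of a neuron is thus a record of the input received since its own last spike. In particular, once every neuron has spiked, the configuration is determined by the sequence of spikes alone. Our proofs depend on measuring how much of that sequence a configuration retains.

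\subsection{The model}

Fix $N\geq2$ and weights $W_{i\to j}\geq0$, $i\neq j$. Throughout, the intensity $\phi:\R_+\to\R_+$ is a Borel function such that
\begin{equation}\label{basic}
\phi\ \text{is bounded on bounded sets}\quad\text{and}\quad\phi\geq\delta>0.
\end{equation}
A spike of neuron $i$ sends $x=(x^1,\dots,x^N)\in\R_+^N$ to $\Delta_i(x)$, where
\begin{equation}\label{delta}
(\Delta_i(x))^j=\begin{cases}x^j+W_{i\to j},&j\neq i,\\0,&j=i,\end{cases}
\end{equation}
and the process $X$ has generator
\begin{equation}\label{gen}
\Ge f(x)=\sum_{i=1}^N\phi(x^i)\,[f(\Delta_i(x))-f(x)].
\end{equation}
It is constructed from independent Poisson measures $\mathcal N^1,\dots,\mathcal N^N$ on $\R_+^2$ with Lebesgue intensity: neuron $i$ spikes at time $s$ when $\mathcal N^i$ has an atom $(s,z)$ with $z\leq\phi(X^i_{s-})$. We check in Section \ref{sec2} that $X$ does not explode and has a unique invariant probability $\mu$.

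Some statements use two further conditions, with positive constants $K$ and $c$:
\begin{gather}
\phi\ \text{is nondecreasing and}\ \phi(u+1)\leq K\phi(u)\ \text{for all}\ u\geq0,\label{reg}\\
\phi(u)\geq c\sqrt u\ \text{for all}\ u\geq0.\label{root}
\end{gather}
Both hold for $\delta+cu$, for $(1+u)^\alpha$ with $\alpha\geq1/2$, and for $e^{cu}$.

We write $\ph(x)=\sum_i\phi(x^i)$ for the total rate. The configuration $\Delta_N\circ\dots\circ\Delta_1(x)$ does not depend on $x$, and we denote it by $o$. Unless otherwise indicated, constants depend only on $N$, the weights and $\phi$, and $C$ may change from line to line.

\subsection{Poincar\'e inequalities}

Let $P_tf(x)=\E^xf(X_t)$ and $\pi_t(x,y)=\PP^x(X_t=y)$. The carr\'e du champ of \eqref{gen} is
\[\Gamma(f,f)(x)=\frac12\sum_{i=1}^N\phi(x^i)\,[f(\Delta_i(x))-f(x)]^2.\]
For a probability measure $m$ and a Borel function $f$ put $m(f)=\int f\,dm$ and $\Var_m(f)=\inf_{a\in\R}m((f-a)^2)\in[0,\infty]$. When $m=\pi_t(x,\cdot)$ we write $\Var_{P_t}(f)(x)$. The Poincar\'e inequality for $m$ is the bound $\Var_m(f)\leq Cm(\Gamma(f,f))$ for all $f$.

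For random walks and Poisson point processes, inequalities of this kind are proved in \cite{A-L,W-Y} with the help of a translation property, which the reset destroys. For inequalities out of equilibrium on finite state spaces see \cite{H-M-S}.

The neural model was first treated with potentials confined to a compact set. For starting points in the support of $\mu$ and large $t$, \cite{H-P1} bounds $\Var_{P_t}(f)$ by a polynomial in $t$ times $P_t\Gamma(f,f)$, plus a time integral of $P_s\Gamma(f,f)$. For the same starting points, \cite{Pa} gives a modified log-Sobolev inequality with additional terms.

For unbounded potentials, with $\phi\geq\delta$ and $\phi(u)>cu$, Theorem 1.1 of \cite{H-P2} states that for large $t$
\begin{equation}\label{old}
\mu(\Var_{P_t}(f))\leq\delta_1(t)\,\mu(\Gamma(f,f))+\delta_2(t)\,\mu\Big(P_t(\Gamma(f,f)\X_D)\int_0^tP_s\ph\,ds\Big).
\end{equation}
Here $D$ is compact and $\delta_1,\delta_2$ are polynomials of degrees three and two.

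Our main result removes the average over $x$, the second term and the growth in $t$, and it allows the unbounded weight $\ph$ on the left hand side.

\begin{theorem}\label{main}
Let \eqref{basic}--\eqref{root} hold. There is a constant $C$ such that, for every $x\in\R_+^N$, every $t>0$ and every Borel function $f$,
\begin{equation}\label{weighted}
P_t\big(\ph\,(f-f(o))^2\big)(x)\leq C\max\{1,t^{1-2N}\}\,P_t\Gamma(f,f)(x).
\end{equation}
In particular, since $\ph\geq N\delta$,
\[\Var_{P_t}(f)(x)\leq\frac{C}{N\delta}\max\{1,t^{1-2N}\}\,P_t\Gamma(f,f)(x).\]
\end{theorem}

The centring $f(o)$ does not depend on $x$. We may therefore integrate \eqref{weighted} against any initial law, with no moment condition.

\begin{cor}
Let \eqref{basic}--\eqref{root} hold. The measures $mP_t$, where $t\geq1$ and $m$ is any probability measure on $\R_+^N$, satisfy the Poincar\'e inequality with a common constant.
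\end{cor}

The next theorem shows that the exponent in \eqref{root} is optimal, and that the constant can indeed blow up as $t\to0$. We do not claim that the power $1-2N$ is optimal. Let $C^*(t)\in[0,\infty]$ be the best constant such that $\Var_{P_t}(f)(x)\leq C^*(t)P_t\Gamma(f,f)(x)$ for all $x$ and all bounded $f$.

\begin{theorem}\label{sharp}
Let $N\geq4$ and $W_{i\to j}=w_i$, where $w_1,\dots,w_N\in(0,1]$ are linearly independent over $\mathbb Q$.
\begin{itemize}
\item[(i)] If $\phi(u)=(1+u)^\alpha$ with $0<\alpha<\frac12-\frac1{2(N-2)}$, then $C^*(t)=\infty$ for every $t>0$.
\item[(ii)] If $\phi(u)=(1+u)^\alpha$ with $0<\alpha<\frac12$, then there is no $t>0$ for which \eqref{weighted} holds with a constant independent of $x$ and $f$.
\item[(iii)] If $\phi$ is unbounded and satisfies \eqref{basic} and \eqref{reg}, then $C^*(t)\geq\kappa/t$ for $0<t\leq1$, with some $\kappa>0$.
\end{itemize}
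\end{theorem}

Thus, for $\phi(u)=(1+u)^\alpha$ with $\alpha>0$, the constant $C^*(t)$ is finite for all networks if and only if $\alpha\geq1/2$.

Condition \eqref{root} is weaker than the linear growth assumed in \cite{H-P2}, whereas \eqref{reg} is not assumed there. The following pointwise bound needs neither. (The local boundedness in \eqref{basic} is also used in \cite{H-P2}, in the proof of its Lemma 2.1.)

\begin{theorem}\label{general}
Let \eqref{basic}--\eqref{gen} hold. There are $C,\gamma>0$ such that, for all $x$, $t>0$ and $f$,
\[\Var_{P_t}(f)(x)\leq C\int_0^te^{-\gamma(t-s)}P_s\Gamma(f,f)(x)\,ds.\]
Consequently $\mu(\Var_{P_t}(f))\leq C\min\{t,1/\gamma\}\,\mu(\Gamma(f,f))$.
\end{theorem}

So \eqref{old} holds for all $t>0$ with $\delta_2=0$ and $\delta_1$ bounded, without a growth condition.

A Poincar\'e inequality for $\mu$ is stated in \cite[Theorem 1.3]{H-P2} under linear growth. We sharpen it to a two-sided estimate of the energy.

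\begin{theorem}\label{inv}
Let \eqref{basic}--\eqref{gen} hold. There is a constant $C$ such that, for every $f$,
\[\tfrac12\,\mu(\Gamma(f,f))\leq\mu\big(\ph\,(f-f(o))^2\big)\leq C\,\mu(\Gamma(f,f)).\]
\end{theorem}

\subsection{Concentration and log-Sobolev inequalities}

Theorem 1.6 of \cite{H-P2} bounds the tail of $\sum_ix^i$ under $\mu$ by an exponential. We find the true order of decay under the condition that, for some positive $a,b,\alpha,\beta$,
\begin{equation}\label{poly}
au^\alpha\leq\phi(u)\leq b(1+u)^\beta\quad\text{for all }u\geq0.
\end{equation}

\begin{theorem}\label{tail}
Let \eqref{basic}--\eqref{gen} and \eqref{poly} hold, and let some weight be positive. There are $\kappa_1,\kappa_2>0$ such that, for all large $r$,
\[e^{-\kappa_2r\log r}\leq\mu\Big(\sum_ix^i\geq r\Big)\leq e^{-\kappa_1r\log r}.\]
The upper bound on the tail does not need the upper bound in \eqref{poly}.
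\end{theorem}

Put $\Ent_m(f^2)=m(f^2\log f^2)-m(f^2)\log m(f^2)$. The log-Sobolev inequality for $m$ is the bound $\Ent_m(f^2)\leq Cm(\Gamma(f,f))$ for all bounded $f$. It fails for the Poisson process, which is why modified versions are usually studied for jump processes \cite{B-L,A-L}. Here the weight $\ph$ in Theorems \ref{main} and \ref{inv} makes the unmodified inequality accessible.

\begin{theorem}\label{lsi}
In the setting of Theorem \ref{tail}, let $\phi$ be nondecreasing. Then $\mu$ satisfies the log-Sobolev inequality if and only if
\begin{equation}\label{ulogu}
\liminf_{u\to\infty}\frac{\phi(u)}{u\log u}>0.
\end{equation}
If \eqref{ulogu} and \eqref{reg} both hold, then each $\pi_t(x,\cdot)$, $t>0$, satisfies it too, with a constant depending on $x$ and $t$.
\end{theorem}

The paper is arranged as follows. Section \ref{sec2} opens with two estimates that are uniform in the starting point. Theorem \ref{main} is proved in Section \ref{secmain}, by lifting $f$ to the tree of spike sequences. A sequence whose probability is increasing quickly at time $t$ is compared with its ancestors. Any other sequence is continued to $o$ by $2N$ more spikes. For a sequence of length $n$, each added spike raises the positive part of the logarithmic time derivative by at most $\sqrt{n+1}/t$. Given $X_t=y$, with $t\leq1$, the length is at most of order $1+\sum_iy^i$. These two facts produce the square root in \eqref{root}. Theorems \ref{sharp}, \ref{general} and \ref{inv} occupy Sections \ref{secsharp}--\ref{secinv}, and Theorems \ref{tail} and \ref{lsi} are proved in Section \ref{sec3}.

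Bounding a variance along chosen paths is a classical method \cite{D-S}, applied to $\mu$ in \cite{H-P2}. The comparison with ancestors is a Hardy inequality on a tree, in the spirit of \cite{E-H-P}. Regeneration through an ordered round of spikes is familiar for these models, see \cite{H-K-L}, and the idea of firing the fastest neuron first comes from \cite[Lemma 2.2]{H-P2}. No result of \cite{H-P1,H-P2,Pa} is used in the proofs.

\section{Proof of the Poincar\'e inequalities}\label{sec2}

Put
\[w=\max\{1,\max_{i\neq j}W_{i\to j}\},\qquad M=\sup_{[0,2Nw]}\phi,\qquad\eta=\frac\delta{NM},\qquad V(x)=1+\sum_ix^i.\]
Let $T_1<T_2<\cdots$ be the spike times, $T_0=0$, and let $n_t$ be the number of spikes in $[0,t]$. Spikes that leave the configuration unchanged are counted. Given the sequence of spiking neurons, the holding times are independent and exponential, with rates given by $\ph$.

A \emph{word} is a finite sequence $\omega=i_1\cdots i_n$ of neurons. We write $|\omega|=n$ and $x_\omega=\Delta_{i_n}\circ\dots\circ\Delta_{i_1}(x)$. We shall use the following case of the Cauchy--Schwarz inequality:
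\begin{equation}\label{CS}
\Big(\sum_{k\geq1}a_k\Big)^2\leq2\sum_{k\geq1}k^2a_k^2.
\end{equation}

Call a spike \emph{slow} if the intensity of the spiking neuron just before it is at most $M$.

\begin{Lemma}\label{count}
Any $N+1$ consecutive spikes include a slow one. The process does not explode, and $\sup_z\E^z(1+n_t)^k\leq C_k(1+t)^k$ for every integer $k\geq1$.
\end{Lemma}

\begin{proof}
Two of the $N+1$ spikes belong to the same neuron. Just before the later one, its potential is at most $Nw$, so this spike is slow. Slow spikes up to time $t$ come from atoms of the $\mathcal N^i$ in $[0,t]\times[0,M]$. The number $\Pi_t$ of these atoms is Poisson with mean $NMt$, and $n_t\leq N+(N+1)\Pi_t$.
\end{proof}

\begin{Lemma}\label{path}
For every $z\in\R_+^N$ there is a word $i_1\cdots i_{2N}$ such that the configurations $z_0=z$, $z_k=\Delta_{i_k}(z_{k-1})$ satisfy
\[z_{2N}=o\qquad\text{and}\qquad\phi(z_{k-1}^{i_k})\geq\eta\,\ph(z_{k-1}),\quad1\leq k\leq2N.\]
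\end{Lemma}

\begin{proof}
In each of the first $N$ steps, choose a neuron of largest current intensity among those not yet chosen. Then choose $1,\dots,N$ in order. At any step, a neuron that has already been chosen has intensity at most $M$. Every other neuron has intensity at most that of the neuron now being chosen. Hence $\ph(z_{k-1})\leq N(M/\delta)\phi(z_{k-1}^{i_k})$.
\end{proof}

Let $\tau=\inf\{s\geq0:X_s=o\}$. By the lemma, $\PP^z(\tau\leq1)\geq\eta^{2N}(1-e^{-\delta/(2N)})^{2N}$ for all $z$. The Markov property gives $\gamma>0$ with
\begin{equation}\label{tau}
\sup_z\PP^z(\tau>s)\leq Ce^{-4\gamma s}.
\end{equation}

The set $\mathcal S$ of configurations reachable from $o$ is countable, closed under spikes and irreducible. By \eqref{tau} it carries every invariant probability. The jump chain $Y_k=X_{T_k}$ satisfies Doeblin's condition
\begin{equation}\label{doeblin}
\PP^z(Y_{2N}=o)\geq\eta^{2N},
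\end{equation}
so it has a unique invariant probability $\nu$, which is positive on $\mathcal S$. Since $1/\ph$ is bounded, the standard correspondence \cite[Section 3.5]{No} shows that $X$ has a unique invariant probability $\mu$, with
\begin{equation}\label{munu}
\mu(\ph)<\infty,\qquad\mu(y)\ph(y)=\mu(\ph)\,\nu(y).
\end{equation}

\subsection{Poincar\'e inequality for the semigroup}\label{secmain}

We first show that a word can be shortened to a length controlled by its endpoint, without creating large potentials on the way.

\begin{Lemma}\label{thin}
In every word $\omega$ one can select a set of positions such that the resulting subword $\omega'$ has the following properties, for every $x$.
\begin{itemize}
\item[(a)] The same neurons occur in $\omega$ and $\omega'$, and $x_{\omega'}=x_\omega$.
\item[(b)] $|\omega'|\leq CV(x_\omega)$.
\item[(c)] If $v$ is a prefix of $\omega$ and $v'$ is its selected part, then $x_{v'}^j\leq\max\{x_v^j,2Nw\}$ for all $j$.
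\end{itemize}
\end{Lemma}

\begin{proof}
Call a position with letter $i$ \emph{visible} if some $j\neq i$ with $W_{i\to j}>0$ does not occur after it. Such a position contributes $W_{i\to j}$ to $x_\omega^j$. There are only finitely many positive weights, so the number $m$ of visible positions is at most $CV(x_\omega)$.

The visible positions cut the remaining ones into at most $m+1$ blocks. Select the visible positions and, in each block, the first and the last occurrence of every letter. At most $m+2N(m+1)$ positions are selected, which gives (b).

The last occurrence in $\omega$ of a neuron $j$ is selected. Every later position whose letter $i$ has $W_{i\to j}>0$ is visible. If $j$ does not occur, all positions with such a letter are visible. This proves (a).

If $j$ does not occur in $v$, or if its last occurrence in $v$ is selected, then $x^j_{v'}\leq x^j_v$. Otherwise this occurrence lies in a block, strictly between the first and the last occurrence of $j$ in that block. Then $v$ ends inside the block and contains a selected occurrence of $j$ from it. The block has at most $2N$ selected positions, so $x^j_{v'}\leq2Nw$.
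\end{proof}

This controls the number of spikes conditionally on the endpoint, however unlikely the endpoint is.

\begin{Lemma}\label{bridge}
Assume \eqref{reg}. For $0<t\leq1$ and all $x,y$,
\[\E^x\big[e^{n_t}\X_{\{X_t=y\}}\big]\leq e^{CV(y)}\pi_t(x,y).\]
Consequently, for every $h\geq0$,
\begin{equation}\label{bridge2}
\E^x\Big[\Big(1+\frac{n_t}{V(X_t)}\Big)^Nh(X_t)\Big]\leq C\,P_th(x).
\end{equation}
\end{Lemma}

\begin{proof}
Identify a trajectory from $x$ with the finite set $\zeta\subset[0,t]\times\{1,\dots,N\}$ of its spikes, and write $X_s(\zeta)$ for its configuration at time $s$. Let $\Lambda$ be the measure on such sets obtained by summing over words and integrating over ordered spike times with Lebesgue measure. The law of the trajectory has density
\[D(\zeta)=Q(\zeta)\exp\Big(-\int_0^t\ph(X_s(\zeta))\,ds\Big),\qquad Q(\zeta)=\prod_{(s,i)\in\zeta}\phi(X^i_{s-}(\zeta)),\]
with respect to $\Lambda$. For $F\geq0$ and $\theta>0$ we have
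\begin{equation}\label{split}
\int\sum_{\zeta'\subset\zeta}F(\zeta')\,\theta^{|\zeta\setminus\zeta'|}\,\Lambda(d\zeta)=e^{Nt\theta}\int F\,d\Lambda,
\end{equation}
because, for given $\zeta'$, the sets of $d$ additional spikes have total measure $(Nt)^d/d!$.

Put $K_1=K^{\lceil w\rceil}$, so that $\phi(u+lw)\leq K_1^l\phi(u)$ for integers $l\geq0$. The first spike of neuron $j$ has intensity between $\phi(x^j)$ and $K_1^l\phi(x^j)$, where $l$ is the number of earlier spikes. A later spike of $j$ has intensity between $\phi(0)$ and $K_1^l\phi(0)$, where $l$ is the number of spikes since the preceding spike of $j$. For fixed $j$, these numbers $l$ add up to at most $|\zeta|$. Therefore
\begin{equation}\label{prod}
A(\zeta)\,\phi(0)^{|\zeta|}\leq Q(\zeta)\leq A(\zeta)\,\phi(0)^{|\zeta|}K_1^{N|\zeta|},
\end{equation}
where $A(\zeta)$ is the product of $\phi(x^j)/\phi(0)$ over the neurons $j$ occurring in $\zeta$.

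Suppose $X_t(\zeta)=y$, and let $\zeta'\subset\zeta$ consist of the spikes selected by Lemma \ref{thin}, at their original times. Then $X_t(\zeta')=y$, $A(\zeta')=A(\zeta)$ and $|\zeta'|\leq CV(y)$. By (c) and the monotonicity of $\phi$, we have $\ph(X_s(\zeta'))\leq\ph(X_s(\zeta))+NM$ for all $s$. Applying \eqref{prod} to $\zeta$ and to $\zeta'$ gives
\[D(\zeta)\leq e^{NM}K_1^{N|\zeta|}\phi(0)^{|\zeta\setminus\zeta'|}D(\zeta').\]
With $\theta=eK_1^N\phi(0)$ it follows that
\[e^{|\zeta|}D(\zeta)\X_{\{X_t(\zeta)=y\}}\leq e^{CV(y)}\sum_{\zeta'\subset\zeta}D(\zeta')\X_{\{X_t(\zeta')=y\}}\,\theta^{|\zeta\setminus\zeta'|},\]
where the sum now runs over all subsets. Integration and \eqref{split} prove the first claim.

Since $V\geq1$, Jensen's inequality gives $\E^x[e^{n_t/V(y)}\mid X_t=y]\leq e^C$. The variable $X_t$ takes countably many values, so \eqref{bridge2} follows.
\end{proof}

We now pass to the tree of words. Fix $x$ and $t>0$. For a word $\omega$ and a neuron $i$ put
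\[q_\omega=\ph(x_\omega),\qquad r_{\omega i}=\phi(x_\omega^i).\]
Let $p_\omega(s)$ be the probability that the spikes in $[0,s]$ form exactly the word $\omega$. If $\emptyset=v_0,v_1,\dots,v_n=\omega$ are the prefixes of $\omega$, then
\begin{equation}\label{simplex}
p_\omega(s)=\Big(\prod_{k=1}^nr_{v_k}\Big)s^n\int\exp\Big(-s\sum_{k=0}^nq_{v_k}\theta_k\Big)\,d\theta_1\cdots d\theta_n,
\end{equation}
where the integral is over $\theta_k\geq0$, $\theta_0+\dots+\theta_n=1$. This function is smooth and positive on $(0,\infty)$. At the fixed time $t$ we abbreviate
\[p_\omega=p_\omega(t),\qquad\lambda_\omega=\frac{p_\omega'(t)}{p_\omega(t)},\qquad J_{\omega i}=r_{\omega i}\,p_\omega.\]
Thus $J_{\omega i}$ is the probability flux from $\omega$ to $\omega i$.

\begin{Lemma}\label{slope}
For every word $\omega$ and neuron $i$,
\begin{gather}
J_{\omega i}=(q_{\omega i}+\lambda_{\omega i})\,p_{\omega i},\label{flux}\\
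\lambda_\omega\leq\lambda_{\omega i}\leq\lambda_\omega^++\frac{\sqrt{|\omega|+1}}t.\label{incr}
\end{gather}
\end{Lemma}

\begin{proof}
Identity \eqref{flux} is the forward equation $p_{\omega i}'=r_{\omega i}p_\omega-q_{\omega i}p_{\omega i}$.

Up to a constant factor, $p_{\omega i}(\cdot)$ is a convolution of functions $e^{-qs}\X_{\{s\geq0\}}$. Convolution preserves log-concavity \cite{Pr}, so $(\log p_{\omega i})''\leq0$. On the other hand, the integral in \eqref{simplex} is log-convex in $s$ by H\"older's inequality. Hence $(\log p_{\omega i})''(t)\geq-(|\omega|+1)/t^2$.

Write the forward equation as
\[q_{\omega i}+(\log p_{\omega i})'(s)=r_{\omega i}\,\frac{p_\omega(s)}{p_{\omega i}(s)}>0\]
and differentiate at $s=t$. We obtain
\[(q_{\omega i}+\lambda_{\omega i})(\lambda_{\omega i}-\lambda_\omega)=-(\log p_{\omega i})''(t)\in\Big[0,\frac{|\omega|+1}{t^2}\Big].\]
The first factor is positive, so $\lambda_{\omega i}\geq\lambda_\omega$. If $\lambda_{\omega i}>\lambda_\omega^+$, both factors are at least $\lambda_{\omega i}-\lambda_\omega^+$, which gives the upper bound.
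\end{proof}

Given $f$, put $g_\omega=f(x_\omega)-f(o)$ and $d_{\omega i}=g_{\omega i}-g_\omega$. Then
\begin{equation}\label{lift}
P_t\big(\ph\,(f-f(o))^2\big)(x)=\sum_\omega q_\omega p_\omega g_\omega^2,\qquad2P_t\Gamma(f,f)(x)=\sum_{\omega\neq\emptyset}J_\omega d_\omega^2.
\end{equation}
We split the first sum according to the set
\[G=\{\omega:\lambda_\omega\leq1\}.\]
It contains the empty word, since $\lambda_\emptyset=-\ph(x)$. By \eqref{incr}, every extension of a word outside $G$ is outside $G$.

\begin{proposition}\label{back}
With a constant independent of $x$, $t$ and $f$,
\[\sum_{\omega\notin G}q_\omega p_\omega g_\omega^2\leq C\,P_t\Gamma(f,f)(x)+C\sum_{\omega\in G}q_\omega p_\omega g_\omega^2.\]
\end{proposition}

\begin{proof}
For $\omega\notin G$, identity \eqref{flux} gives
\[q_\omega p_\omega\leq J_\omega,\qquad J_{\omega i}\leq J_\omega\cdot\frac{r_{\omega i}}{q_\omega}\cdot\frac{q_\omega}{q_\omega+1}.\]
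The two fractions are the probability that $i$ spikes next and the Laplace transform at $1$ of the holding time. By iteration, for $v\notin G$ and $k\geq0$,
\begin{equation}\label{decay}
\sum_{|\sigma|=k}J_{v\sigma}\leq J_v\,\E^{x_v}e^{-T_k}.
\end{equation}
Since $\E^ze^{-T_k}=\int_0^\infty e^{-s}\PP^z(n_s\geq k)\,ds$, Lemma \ref{count} shows that
\[B:=\sup_z\sum_{k\geq0}(k+2)^2\,\E^ze^{-T_k}\leq\sup_z\int_0^\infty e^{-s}\E^z(n_s+2)^3\,ds<\infty.\]

Write $v^-$ for $v$ without its last letter. For $\omega\notin G$, let $v_0=\omega$, $v_1=v_0^-,\dots,v_l$ be all its prefixes outside $G$. Then $v_l^-\in G$, and by \eqref{CS}
\[g_\omega^2\leq2\sum_{k=0}^l(k+1)^2d_{v_k}^2+2(l+2)^2g_{v_l^-}^2.\]
Multiply by $J_\omega$, sum over $\omega\notin G$ and apply \eqref{decay}:
\[\sum_{\omega\notin G}J_\omega g_\omega^2\leq2B\sum_{v\notin G}J_vd_v^2+2B\sum_{v\notin G,\ v^-\in G}J_v\,g_{v^-}^2.\]
The result follows from \eqref{lift} and $\sum_iJ_{\omega i}=q_\omega p_\omega$.
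\end{proof}

The growth condition \eqref{root} enters only in the next step.

\begin{proposition}\label{forw}
Assume \eqref{reg} and \eqref{root}. For $0<t\leq1$,
\[\sum_{\omega\in G}q_\omega p_\omega g_\omega^2\leq Ct^{1-2N}P_t\Gamma(f,f)(x).\]
\end{proposition}

\begin{proof}
Let $\omega\in G$. Apply Lemma \ref{path} to $z=x_\omega$, and put $\omega_k=\omega i_1\cdots i_k$, with $\omega_0=\omega$. Since $g_{\omega_{2N}}=0$ and $r_{\omega_{k+1}}\geq\eta q_{\omega_k}$,
\begin{equation}\label{f1}
g_\omega^2\leq2N\sum_{k=0}^{2N-1}d_{\omega_{k+1}}^2\leq\frac{4N}\eta\sum_{k=0}^{2N-1}\frac{\Gamma(f,f)(x_{\omega_k})}{q_{\omega_k}}.
\end{equation}
By \eqref{flux}, for $1\leq l\leq2N$,
\begin{equation}\label{f2}
\eta\,q_{\omega_{l-1}}p_{\omega_{l-1}}\leq J_{\omega_l}=\Big(1+\frac{\lambda_{\omega_l}}{q_{\omega_l}}\Big)q_{\omega_l}p_{\omega_l}.
\end{equation}

Let $1\leq l\leq k\leq2N-1$. From $\lambda_\omega\leq1$ and \eqref{incr} we get
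\[\lambda_{\omega_l}\leq1+2N\sqrt{|\omega_k|}/t.\]
Conditions \eqref{basic} and \eqref{root} give $\ph\geq\sqrt V/C$. A spike increases $V$ by at most $Nw$, so $V(x_{\omega_k})\leq(1+2N^2w)V(x_{\omega_l})$, and hence
\[q_{\omega_l}\geq\sqrt{V(x_{\omega_k})}/C.\]
With $H(v)=1+|v|/V(x_v)$, the bracket in \eqref{f2} is therefore at most $Ct^{-1}H(\omega_k)^{1/2}$. Multiplying the inequalities \eqref{f2} for $l=1,\dots,k$ yields
\[q_\omega p_\omega\leq Ct^{1-2N}H(\omega_k)^N\,q_{\omega_k}p_{\omega_k}.\]
This also holds for $k=0$.

Combine this with \eqref{f1} and sum over $\omega\in G$. For each $k$ the map $\omega\mapsto\omega_k$ is injective, since $\omega$ is recovered by deleting $k$ letters. Thus
\begin{align*}
\sum_{\omega\in G}q_\omega p_\omega g_\omega^2&\leq Ct^{1-2N}\sum_vp_v\,H(v)^N\,\Gamma(f,f)(x_v)\\
&=Ct^{1-2N}\,\E^x\Big[\Big(1+\frac{n_t}{V(X_t)}\Big)^N\Gamma(f,f)(X_t)\Big],
\end{align*}
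and \eqref{bridge2} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
For $t\leq1$, combine \eqref{lift} with Propositions \ref{back} and \ref{forw}. For $t>1$, apply $P_{t-1}$ to both sides of the inequality at time $1$, which holds at every starting point with the same constant.
\end{proof}

\subsection{Optimality of the square root}\label{secsharp}

We prove Theorem \ref{sharp} by constructing a set of configurations whose incoming and outgoing fluxes at time $t$ are both small compared with its probability.

\begin{proof}[Proof of Theorem \ref{sharp}]
In all three cases $\phi$ is nondecreasing and unbounded. Let $E$ be the $\mathbb Q$-span of the $w_i$. Start from $x=(\xi,\xi_0,\dots,\xi_0)$, where $\xi_0\in(0,1)\setminus E$ is fixed and $\xi\notin E$ is large. Put $R=\phi(\xi)$.

\medskip
A) \emph{The set.} Fix $n\geq1$, let $\omega^*=2^n1$ be the word made of $n$ letters $2$ followed by a letter $1$, and let $y=x_{\omega^*}$. Let $\mathcal U$ be the set of words with distinct letters that omit at least one of $1,2$ and at least one of $3,\dots,N$. This set is closed under taking prefixes. It contains the empty word and, as $N\geq4$, all words of one letter. Its words have length at most $N-2$. Define
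\[A=\{x_{\omega^*\sigma}:\sigma\in\mathcal U\},\qquad f=\X_A.\]

We claim that $x_\omega=x_{\omega^*\sigma}$ with $\sigma\in\mathcal U$ forces $\omega=\omega^*\sigma$. A letter $j$ occurs in $\omega$ if and only if $x_\omega^j\in E$. In that case, by independence of the weights, $x^j_\omega$ determines the number of letters after the last $j$. If $j$ does not occur, $x_\omega^j$ determines the number of occurrences of every letter. Some letter is missing from $\omega^*\sigma$. So the two words contain each letter equally often, and their last occurrences of each letter are at the same positions.

This locates the letters $3,\dots,N$, which occur at most once. If $\sigma$ omits $1$, the letter $1$ occurs once and is located too. If $\sigma$ omits $2$, the last of the $n$ letters $2$ is at position $n$, so they fill the first $n$ positions. In either case the one remaining letter fills the other positions, and the claim follows. In particular $o=x_{12\cdots N}\notin A$.

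\medskip
B) \emph{Its probability and its fluxes.} Let $\mathsf P$ be the probability that the first $n+1$ spikes form $\omega^*$. Given this event, $T_{n+1}$ has the law of a sum $T$ of independent exponential variables with rates $q_l:=\ph(x_{2^l})\geq R$, $0\leq l\leq n$. At a point of $A$ all intensities are at most $\rho:=\phi(n+N)$. Put $Z=\rho\,(t-T)^+$. The strong Markov property and \eqref{simplex} give
\[p_{\omega^*}\geq\mathsf P\,\mathsf m,\quad\text{where }\mathsf m:=\E\big[e^{-NZ}\X_{\{T\leq t\}}\big],\qquad p_{\omega^*\sigma}\leq\mathsf P\,\E Z^{|\sigma|}\quad(\emptyset\neq\sigma\in\mathcal U).\]

By \eqref{lift} and A), $2P_t\Gamma(f,f)(x)$ is the total flux into and out of the set of words $\omega^*\mathcal U$. The only incoming edge ends at $\omega^*$. The first $n$ spikes form $2^n$ with probability $\mathsf Pq_n/r_{\omega^*}$, so
\[J_{\omega^*}=r_{\omega^*}\,p_{2^n}\leq\mathsf P\,q_n\,\PP(T>t).\]
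An outgoing edge goes from $\omega^*\sigma$ to $\omega^*\sigma i$, with $\sigma\neq\emptyset$. If $i$ occurs in $\omega^*\sigma$, its intensity is at most $\phi(N)$. Otherwise $i$ is the only one of $3,\dots,N$ missing from $\sigma$, so $|\sigma|\geq N-3$, and its intensity is at most $\rho$. Consequently $P_t\Gamma(f,f)(x)\leq C\,\mathsf P\,\mathsf e$, where
\[\mathsf e:=q_n\PP(T>t)+\sum_{l=1}^{N-2}\E Z^l+\rho\,\big(\E Z^{N-3}+\E Z^{N-2}\big).\]

For $\xi\geq1$, the first spike belongs to neuron $2$ with probability at most $1/2$, so $\pi_t(x,A)\leq1/2$. Thus $\Var_{P_t}(f)(x)\geq p_{\omega^*}/2$, and
\begin{equation}\label{ratio}
\frac{P_t\Gamma(f,f)(x)}{\Var_{P_t}(f)(x)}\leq\frac{C\mathsf e}{\mathsf m},\qquad\frac{P_t\Gamma(f,f)(x)}{P_t(\ph\,(f-f(o))^2)(x)}\leq\frac{C\mathsf e}{\ph(y)\,\mathsf m},
\end{equation}
with $C$ independent of $\xi$, $n$ and $t$.

\medskip
C) \emph{Proof of (i) and (ii).} Fix $t>0$ and $\vartheta\in(\alpha,1/2)$, and let $R\to\infty$. Constants in this step may depend on $t$ and $\vartheta$. We have $R\leq\ph(x_{2^l})\leq R+N(2+l)^\alpha$, and the right side is at most $2R$ for $l\leq3tR$ and $R$ large. Choose the largest $n$ with
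\[\E T=\sum_{l=0}^n\frac1{q_l}\leq t-R^{-\vartheta}.\]
For large $R$ we then have
\[1\leq n\leq3tR,\qquad q_n\leq2R,\qquad\rho\leq CR^\alpha,\qquad R^{-\vartheta}\leq t-\E T\leq2R^{-\vartheta}.\]

Use $e^{-s}/(1-s)\leq e^{s^2}$, valid for $|s|\leq1/2$, with $s=\pm\sqrt R/q_l$. Since $R\sum_lq_l^{-2}\leq\E T\leq t$, we obtain
\[\E\,e^{\sqrt R\,|T-\E T|}\leq2e^t.\]
It follows that
\[q_n\PP(T>t)\leq CR\,e^{-R^{1/2-\vartheta}}\to0,\qquad\E Z^l\leq CR^{l(\alpha-\vartheta)}\to0\quad(1\leq l\leq N-2),\]
and so $\mathsf m\to1$ and $\mathsf e/\rho\to0$. Since $\ph(y)\geq\phi(nw_2)\geq\rho/C$, the second ratio in \eqref{ratio} tends to zero. This proves (ii).

Under the assumption of (i) we can choose $\vartheta<1/2$ with $(N-2)\alpha<(N-3)\vartheta$. The last term of $\mathsf e$ is at most $CR^{(N-2)\alpha-(N-3)\vartheta}$, so $\mathsf e\to0$. The first ratio in \eqref{ratio} then tends to zero, which proves (i).

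\medskip
D) \emph{Proof of (iii).} Take $n=1$ and $t\leq1$, and let $R\to\infty$. Now $\rho$ is a constant and $Z\leq\rho t$. By \eqref{reg}, $q_1\PP(T>t)\leq CRe^{-Rt/2}\to0$. Hence $\limsup\mathsf e\leq Ct$ and $\liminf\mathsf m\geq e^{-N\rho}$, and \eqref{ratio} gives $C^*(t)\geq\kappa/t$.
\end{proof}

\subsection{General intensities}\label{secgen}

Here the path used to bound the variance is the trajectory of the process itself.

\begin{proof}[Proof of Theorem \ref{general}]
Put $D_k=f(Y_k)-f(Y_{k-1})$. For $h\geq0$ the compensation formula reads
\begin{equation}\label{comp}
\E^x\sum_{k=1}^{n_t}h(T_k)D_k^2=2\int_0^th(s)\,P_s\Gamma(f,f)(x)\,ds.
\end{equation}
Let $U=o$ if $\tau\leq t$, and $U=x$ otherwise. Then $f(X_t)-f(U)$ is the sum of those $D_k$, $k\leq n_t$, for which $X$ avoids $o$ on $[T_k,t]$. By Lemma \ref{count}, \eqref{tau} and the Cauchy--Schwarz inequality,
\[\sup_z\E^z\big[(1+n_s)^2\X_{\{\tau>s\}}\big]\leq Ce^{-\gamma s}.\]
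Apply \eqref{CS} with the weights $(1+n_t-k)^2$, then the strong Markov property at $T_k$, and then \eqref{comp}. This gives
\[\E^x(f(X_t)-f(U))^2\leq C\int_0^te^{-\gamma(t-s)}P_s\Gamma(f,f)(x)\,ds.\]

The difference $f(U)-f(x)$ is the sum of the remaining $D_k$, $k\leq n_t$. The same argument without the indicator bounds its second moment by $C(1+t)^2\int_0^tP_s\Gamma(f,f)(x)\,ds$. Therefore
\[\Var(f(U))=\PP^x(\tau>t)\,\E^x(f(U)-f(x))^2\leq Ce^{-\gamma t}\int_0^tP_s\Gamma(f,f)(x)\,ds.\]
The pointwise bound follows from
\[\Var(f(X_t))\leq2\E^x(f(X_t)-f(U))^2+2\Var(f(U)).\]
Integrating it against $\mu$ and using $\mu P_s=\mu$ gives the second assertion.
\end{proof}

\subsection{Poincar\'e inequality for the invariant measure}\label{secinv}

In equilibrium it is enough to look at the jump chain.

\begin{proof}[Proof of Theorem \ref{inv}]
Let $g=f-f(o)$ and start $Y$ from $\nu$. By \eqref{munu},
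\[\mu(\ph g^2)=\mu(\ph)\,\nu(g^2),\qquad2\mu(\Gamma(f,f))=\mu(\ph)\,\E(g(Y_1)-g(Y_0))^2.\]
The last expectation is at most $4\nu(g^2)$, which gives the first inequality. By \eqref{doeblin}, $g(o)=0$ and stationarity,
\[\eta^{2N}\nu(g^2)\leq\E(g(Y_{2N})-g(Y_0))^2\leq4N^2\,\E(g(Y_1)-g(Y_0))^2.\]
This gives the second inequality with $C=8N^2\eta^{-2N}$.
\end{proof}

\section{Proof of the concentration and log-Sobolev inequalities}\label{sec3}

We start with a general statement that turns a weighted Poincar\'e inequality into a log-Sobolev inequality. We then estimate the point masses that appear in it.

\begin{proposition}\label{crit}
Let $m$ be a probability measure on a countable subset of $\R_+^N$, with $m(\ph)<\infty$. Suppose that, for some constant $A$,
\[m\big(\ph\,(f-f(o))^2\big)\leq A\,m(\Gamma(f,f))\quad\text{for all }f,\]
and that $\log(1/m(y))\leq A\ph(y)$ whenever $m(y)>0$. Then $m$ satisfies the log-Sobolev inequality.
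\end{proposition}

\begin{proof}
Let $f$ be bounded, $g=f-f(o)$ and $h=f-m(f)=g-m(g)$. Rothaus' lemma \cite{Ro} states that
\[\Ent_m(f^2)\leq\Ent_m(h^2)+2m(h^2).\]
Since $m(y)h(y)^2\leq m(h^2)$ for every $y$,
\[\Ent_m(h^2)\leq\sum_ym(y)h(y)^2\log\frac1{m(y)}\leq A\,m(\ph h^2)\leq2A\,m(\ph g^2)+2A\,m(\ph)\,m(g^2).\]
Finally $m(h^2)\leq m(g^2)\leq m(\ph g^2)/(N\delta)$, and the first assumption applies.
\end{proof}

Put $\ell(y)=V(y)\log(1+V(y))$.

\begin{Lemma}\label{mass}
Assume the upper bound in \eqref{poly}. Then $\mu(y)\geq e^{-C\ell(y)}$ for $y\in\mathcal S$. Moreover, for every $x$ and $t>0$ there is a constant $C_{x,t}$ such that
\[\pi_t(x,y)\geq\exp\big(-C_{x,t}\,\ell(y)-t\,\ph(y)\big)\]
for every $y$ reachable from $x$.
\end{Lemma}

\begin{proof}
By Lemma \ref{thin}, $y=x_\omega$ for a word of length $n\leq CV(y)$. Along this word all potentials are at most $\max_ix^i+nw\leq C_xV(y)$. Each step of the jump chain along it therefore has probability at least $1/(C_xV(y)^\beta)$, and the whole word is followed with probability at least $e^{-C_x\ell(y)}$.

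For $x=o$, invariance gives $\nu(y)\geq\nu(o)e^{-C\ell(y)}$. The first claim follows from \eqref{munu} and $\ph(y)\leq CV(y)^\beta$.

For the second claim, require in addition that each of the first $n$ holding times be at most $t/n$ and that the next one exceed $t$. Given the word, this has probability at least $(\delta t/(n+\delta t))^ne^{-t\ph(y)}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{tail}]
Start the jump chain from $\nu$. Put $L=\lfloor r/(2N(N+1)w)\rfloor$ and $n=(N+1)L$. If $\sum_jY_n^j\geq r$, then $Y_n^j\geq r/N$ for some $j$. A coordinate increases by at most $w$ in one step, so $Y_k^j\geq r/(2N)$ for all $k\leq n$. Thus
\[\ph(Y_k)\geq R:=a\,(r/(2N))^\alpha,\qquad0\leq k\leq n.\]
By Lemma \ref{count}, each of the $L$ consecutive blocks of $N+1$ steps then contains a slow spike made from a configuration with $\ph\geq R$. Given the past, a step is of this kind with probability at most $NM/R$. Hence
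\[\nu\Big(\sum_jx^j\geq r\Big)\leq\Big(\frac{N(N+1)M}R\Big)^L.\]
Since $\mu\leq C\nu$ by \eqref{munu}, the upper bound follows.

For the lower bound, choose a neuron $i$ with a positive outgoing weight, and put $y_n=\Delta_i^n(o)\in\mathcal S$. The sums $\sum_jy_n^j$ tend to infinity and increase by at most $Nw$ at each step. For large $r$, one of them lies in $[r,r+Nw]$. Apply Lemma \ref{mass} to that $y_n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lsi}]
Assume \eqref{ulogu}. Together with $\phi\geq\delta$ it gives $\ell(y)\leq C\phi(\max_jy^j)\leq C\ph(y)$. By Theorem \ref{inv}, Lemma \ref{mass} and \eqref{munu}, Proposition \ref{crit} applies to $\mu$.

Suppose that \eqref{reg} also holds. Condition \eqref{root} follows from \eqref{ulogu} and \eqref{basic}, so Theorem \ref{main} is available. Moreover $P_t\ph(x)<\infty$ by \eqref{poly} and Lemma \ref{count}. With Lemma \ref{mass}, Proposition \ref{crit} applies to $\pi_t(x,\cdot)$.

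Conversely, let $\mu$ satisfy the log-Sobolev inequality. For $y\in\mathcal S\setminus\{o\}$, take $f=\X_{\{y\}}$. The first inequality of Theorem \ref{inv} gives $\mu(\Gamma(f,f))\leq2\mu(y)\ph(y)$, and so
\[\log\frac1{\mu(y)}\leq C\,\ph(y).\]
For large $u$, one of the configurations $y=y_n$ of the preceding proof satisfies $u-w\leq\max_jy^j\leq u$. By Theorem \ref{tail} and the monotonicity of $\phi$,
\[\kappa_1(u-w)\log(u-w)\leq\log\frac1{\mu(y)}\leq CN\phi(u),\]
which is \eqref{ulogu}.
\end{proof}

\begin{thebibliography}{99}

\bibitem{A-L} C. An\'e and M. Ledoux, \emph{On logarithmic Sobolev inequalities for continuous time random walks on graphs}, Probab. Theory Related Fields 116 (2000), 573--602.

\bibitem{B-L} S. G. Bobkov and M. Ledoux, \emph{On modified logarithmic Sobolev inequalities for Bernoulli and Poisson measures}, J. Funct. Anal. 156 (1998), 347--365.

\bibitem{D-S} P. Diaconis and D. Stroock, \emph{Geometric bounds for eigenvalues of Markov chains}, Ann. Appl. Probab. 1 (1991), 36--61.

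\bibitem{E-H-P} W. D. Evans, D. J. Harris and L. Pick, \emph{Weighted Hardy and Poincar\'e inequalities on trees}, J. London Math. Soc. 52 (1995), 121--136.

\bibitem{G-L} A. Galves and E. L\"ocherbach, \emph{Infinite systems of interacting chains with memory of variable length: a stochastic model for biological neural nets}, J. Stat. Phys. 151 (2013), 896--921.

\bibitem{H-M-S} B. Hilder, P. van Meurs and U. Sharma, \emph{Non-equilibrium functional inequalities for finite Markov chains}, arXiv:2602.17579.

\bibitem{H-K-L} P. Hodara, N. Krell and E. L\"ocherbach, \emph{Non-parametric estimation of the spiking rate in systems of interacting neurons}, Stat. Inference Stoch. Process. 21 (2018), 81--111.

\bibitem{H-P1} P. Hodara and I. Papageorgiou, \emph{Poincar\'e-type inequalities for compact degenerate pure jump Markov processes}, Mathematics 7 (2019); arXiv:1803.10745.

\bibitem{H-P2} P. Hodara and I. Papageorgiou, \emph{Concentration and Poincar\'e type inequalities for a degenerate pure jump Markov process}, arXiv:1904.07090.

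\bibitem{No} J. R. Norris, \emph{Markov Chains}, Cambridge University Press, 1997.

\bibitem{Pa} I. Papageorgiou, \emph{Modified log-Sobolev inequality for a compact pure jump Markov process with degenerate jumps}, J. Stat. Phys. 178 (2020), 1293--1318.

\bibitem{Pr} A. Pr\'ekopa, \emph{On logarithmic concave measures and functions}, Acta Sci. Math. (Szeged) 34 (1973), 335--343.

\bibitem{Ro} O. S. Rothaus, \emph{Analytic inequalities, isoperimetric inequalities and logarithmic Sobolev inequalities}, J. Funct. Anal. 64 (1985), 296--313.

\bibitem{W-Y} F.-Y. Wang and C. Yuan, \emph{Poincar\'e inequality on the path space of Poisson point processes}, J. Theoret. Probab. 23 (2010), 824--833.

\end{thebibliography}

\end{document}
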